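# The exact range of control sequences for the self-adaptive CQ-type algorithm, including relaxation parameters beyond 4

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the self-adaptive CQ-type algorithm of Jailoka, Suanoom, Khuangsatung and Suantai for consistent split feasibility problems with two bounded linear operators in real Hilbert spaces. Its strong convergence was proved for relaxation parameters $\mu_k$ in a compact subinterval of $(0,4)$. We allow arbitrary prescribed anchoring weights $\beta_k\in(0,1)$ and parameters $\mu_k\ge0$. We give four explicit conditions which together are necessary and sufficient for strong convergence to the minimum-norm solution of every consistent problem. They determine exactly how far $\mu_k$ may exceed $4$. Necessity is proved by means of infinite-dimensional problems with exact metric projections and an isometric operator.

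*Key words and phrases:* split feasibility problem, self-adaptive stepsize, over-relaxation, strong convergence, necessary and sufficient conditions.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q,\tilde Q\subseteq H_2$ be nonempty closed convex sets, and let $A,B:H_1\to H_2$ be bounded linear operators. The *two-operator split feasibility problem* asks for a point of

$$\Gamma=\{x\in C: Ax\in Q,\ Bx\in\tilde Q\}. \tag{1.1}$$

It is *consistent* if $\Gamma\ne\emptyset$. The case $A=B$, $Q=\tilde Q$ is the problem of Censor and Elfving [5], for which Byrne [2] devised the CQ algorithm. Kangtunyakarn [8] treated two operators with $Q=\tilde Q$. Both methods use the gradient of

$$g(x)=\tfrac14\big(\|(I-P_Q)Ax\|^2+\|(I-P_{\tilde Q})Bx\|^2\big),$$

with a stepsize limited by the operator norms.

López et al. [10] avoided the norms through a stepsize of Polyak's type [11]. Vinh et al. [13] combined that stepsize with the regularized scheme of Wang and Xu [14]. For two operators, Jailoka et al. [7] then studied

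$$x_{k+1}=P_C\big[(1-\beta_k)(x_k-\lambda_k\nabla g(x_k))\big],\qquad \lambda_k=\frac{\mu_k\,g(x_k)}{\|\nabla g(x_k)\|^2}. \tag{1.2}$$

Their main result [7, Theorem 3.1] assumes consistency and

$$\beta_k\to0,\qquad \sum_k\beta_k=\infty,\qquad \inf_k\mu_k(4-\mu_k)>0. \tag{1.3}$$

It shows that the iteration either stops at a solution or converges strongly to $P_\Gamma0$.

The first two conditions in (1.3) go back to Halpern [6]. Suzuki [12] proved that they are necessary and sufficient for the anchored iteration of a fixed averaged nonexpansive mapping. The third condition provides a decrease inequality that is uniform in $k$, a property also used in the recent rate analysis of Barros et al. [1]. For viscosity iterations, vanishing resolvent parameters are treated in [16] through ratios with the anchoring weights. These results do not say which sequences can be used in (1.2). For $\mu_k>4$, a step can even increase the distance to every solution.

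Two questions arise.

1. Can $\mu_k$ exceed $4$ by a non-summable amount, and if so by how much?
2. Which pairs $\{\beta_k\},\{\mu_k\}$ make (1.2) converge strongly to $P_\Gamma0$ for every consistent problem?

We answer both for all prescribed sequences $\beta_k\in(0,1)$ and $\mu_k\ge0$. For example, take $\beta_k=1/(k+1)$, $\mu_k=2$ for odd $k$, and $\mu_k=4+c/k$ for even $k$, where $c\ge0$. Then convergence holds for every consistent problem exactly when $c<4$.

Sect. 2 collects notation and lemmas. Sect. 3 states the four conditions and proves that they are sufficient. Sect. 4 proves that they are necessary. Sect. 5 contains examples.

## 2. PRELIMINARIES

An *interval* is a finite set of consecutive positive integers. For a sequence $\{a_k\}$ we write $a(I)=\sum_{k\in I}a_k$, with the abbreviations $a[i,j]$, $a[i,j)$, $a(i,j]$ and $a(i,j)$. A statement holds for *late* intervals if, for some $N$, it holds for all intervals in $[N,\infty)$. We put $t_+=\max\{t,0\}$.

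For nonnegative sequences we write $a\prec b$ if, for every $\epsilon>0$,

$$a(I)\le\epsilon\,(1+b(I))\quad\text{for all late intervals }I.$$

This holds, for instance, if $a_k=o(b_k)$ or if $\sum a_k<\infty$.

The function $g$ is convex and continuous, hence weakly lower semicontinuous. Its gradient is $\nabla g=\frac12\big(A^*(I-P_Q)A+B^*(I-P_{\tilde Q})B\big)$.

**Lemma 2.1** (see [3])**.** *Let $D$ be a nonempty closed convex set. Then $P_D$ is nonexpansive, and $\langle x-P_Dx,z-P_Dx\rangle\le0$ for all $x$ and all $z\in D$.*

The next lemma takes the place of Xu's lemma [15] when single steps may expand.

**Lemma 2.2.** *Let $\beta_k\in(0,1)$ and $\sum\beta_k=\infty$. Let $s_k,\delta_k\ge0$ satisfy $s_{k+1}\le\exp(a_k)s_k+\delta_k$. Suppose that $a(I)\le K-\kappa\beta(I)$ for all intervals, where $\kappa>0$, and that $\delta(I)\le\epsilon(1+\beta(I))$ for late intervals. Then*

$$\limsup_k s_k\le\frac{3\epsilon\exp K}{1-\exp(-\kappa)}.$$

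*Proof.* Fix a large $N$. For $j\ge N$,

$$s_{j+1}\le\exp(a[N,j])s_N+\sum_{k=N}^j\delta_k\exp(a(k,j]).$$

The first term tends to $0$. The indices $k$ with $\lfloor\beta(k,j]\rfloor=n$ form an interval of $\beta$-sum less than $2$. They contribute at most $3\epsilon\exp(K-\kappa n)$. Sum over $n\ge0$. □

We also need an estimate for a recursion of Lindley's type [9].

**Lemma 2.3.** *Let $\{\mu_k\}$ be bounded, let $\beta\prec\mu$, and let $r,\epsilon>0$. On every late interval $[i,j)$, nonnegative numbers with*

$$u_{k+1}\le(u_k-r\mu_k)_++3\beta_k\qquad(i\le k<j) \tag{2.4}$$

*satisfy $u_j\le\big(u_i-\frac r2\mu[i,j)\big)_++\epsilon$.*

*Proof.* For late $I$ and large $k$ we have $3\beta(I)\le\frac\epsilon2+\frac r2\mu(I)$ and $3\beta_k\le\frac\epsilon2$. If $u_k\ge r\mu_k$ throughout $[i,j)$, sum (2.4). Otherwise let $l$ be the last index with $u_l<r\mu_l$. Then $u_{l+1}\le\epsilon/2$, and we sum over $(l,j)$. □

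## 3. THE ALGORITHM WITH UNRESTRICTED RELAXATION AND ITS CONVERGENCE RESULT

In this section (1.1) is consistent and $x^*=P_\Gamma0$. Define

$$Tx=x-\frac{2g(x)}{\|\nabla g(x)\|^2}\nabla g(x)\quad\text{if }\nabla g(x)\neq0,\qquad Tx=x\quad\text{otherwise}.$$

We start with two standard properties of this operator (compare [4, 7]).

**Lemma 3.4.** *For $x\in H_1$ and $p\in\Gamma$,*

$$\langle x-Tx,x-p\rangle\ge\|x-Tx\|^2,\qquad 4g(x)\le(\|A\|^2+\|B\|^2)\|x-Tx\|^2.$$

*Proof.* Lemma 2.1 gives $\langle\nabla g(x),x-p\rangle\ge2g(x)$. This proves the first inequality and shows that $\nabla g(x)=0$ implies $g(x)=0$. The second inequality follows from $\|\nabla g(x)\|^2\le(\|A\|^2+\|B\|^2)g(x)$. □

**Algorithm 1: Self-adaptive CQ-type algorithm with unrestricted relaxation**

**Initialization:** Fix $\{\beta_k\}\subset(0,1)$, $\{\mu_k\}\subset[0,\infty)$ and $x_1\in C$. Put $\omega_k=\mu_k/2$.

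**Iterative Step:** Compute

$$y_k=x_k+\omega_k(Tx_k-x_k),\qquad x_{k+1}=P_C[(1-\beta_k)y_k]. \tag{3.5}$$

This is (1.2), continued with $\lambda_k=0$ when the gradient vanishes. To state the control conditions, put

$$\nu_k=\mu_k(4-\mu_k)_+,\qquad e_k=\log\max\{1,\ \mu_k/2-1\}.$$

Call an index $k$ *long* if $\mu_k\ge3$. List the long indices as $k_1<k_2<\cdots$, and set

$$b_n=\beta[k_n,k_{n+1}),\qquad D_n=\nu[k_n,k_{n+1}],\qquad \hat b_n=\frac{b_n^2}{b_n+D_n}.$$

The conditions are as follows.

- **(A1)** $\sum_k\beta_k=\infty$.
- **(A2)** $\beta\prec\mu$.
- **(A3)** There are $K_0\ge0$ and $\theta\in[0,1)$ such that $e(I)\le K_0+\theta\beta(I)$ for every interval $I$.
- **(A4)** $\hat b\prec b$. (This is void if there are only finitely many long indices.)

Condition (A3) limits the excess of $\mu_k$ over $4$. It implies that $\{\mu_k\}$ is bounded, and then (A2) gives $\beta_k\to0$. Condition (A4) says that little anchoring weight falls between two long steps which guarantee almost no decrease.

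Write

$$s_k=\|x_k-x^*\|^2,\quad t_k=\|Tx_k-x_k\|,\quad d_k=\nu_kt_k^2,\quad h_k=\langle x^*,x^*-x_k\rangle.$$

The convergence proof rests on two lemmas.

**Lemma 3.5.** *Under* (A1) *and* (A3)*, the sequences $\{x_k\}$ and $\{y_k\}$ are bounded. There is $K>0$ such that, for all $k$ and all intervals $I$,*

$$s_{k+1}\le\exp(2e_k-2\beta_k)s_k+2\beta_k(h_{k+1})_+, \tag{3.6}$$

$$|h_{k+1}-h_k|\le K(\mu_kt_k+\beta_k), \tag{3.7}$$

$$d(I)\le K(1+\beta(I)). \tag{3.8}$$

*Proof.* By Lemma 3.4, $\|y_k-x^*\|^2\le s_k-\omega_k(2-\omega_k)t_k^2$ and $t_k^2\le s_k$. Treating $\omega_k\le2$ and $\omega_k>2$ separately, we get

$$\|y_k-x^*\|^2\le\exp(2e_k)s_k-d_k/4. \tag{3.9}$$

Hence $\|x_{k+1}-x^*\|\le\exp(e_k-\beta_k)\|x_k-x^*\|+\beta_k\|x^*\|$, and Lemma 2.2 gives boundedness.

By Lemma 2.1,

$$s_{k+1}\le\langle(1-\beta_k)y_k-x^*,x_{k+1}-x^*\rangle\le\tfrac{1-\beta_k}2\big(\|y_k-x^*\|^2+s_{k+1}\big)+\beta_kh_{k+1}.$$

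Since $(1-\beta_k)/(1+\beta_k)\le\exp(-2\beta_k)$, this yields

$$s_{k+1}\le\exp(-2\beta_k)\|y_k-x^*\|^2+2\beta_k(h_{k+1})_+.$$

With (3.9) we obtain (3.6). We also obtain $d_k/4\le s_k-s_{k+1}+K'(e_k+\beta_k)$ for some constant $K'$. Summing and using (A3) gives (3.8). Finally, $x_k\in C$ implies $\|x_{k+1}-x_k\|\le\omega_kt_k+\beta_k\|y_k\|$, which gives (3.7). □

**Lemma 3.6.** *Assume* (A1)–(A4)*. Let $\epsilon>0$ and $V=\{k:h_{k+1}>3\epsilon\}$. Then $\beta\mathbf 1_V\prec\beta$.*

*Proof.* There is $\tau>0$ such that

$$h_k>\epsilon\ \Longrightarrow\ t_k\ge\tau. \tag{3.10}$$

Otherwise some iterates with $h_k>\epsilon$ and $t_k\to0$ would converge weakly to a point $p$. Lemma 3.4 would give $p\in\Gamma$, and $\langle x^*,x^*-p\rangle\ge\epsilon$ would contradict Lemma 2.1.

We divide all large indices into *cells*.

- If $\mu(k_n,k_{n+1})\ge1$, cut $(k_n,k_{n+1})$ into intervals with $\mu$-sum in $[1,5)$, and attach $k_n$ to the first of them. This is possible because each term is less than $3$. If there are only finitely many long indices, cut the remaining tail in the same way, noting that $\sum\mu_k=\infty$ by (A1) and (A2). These are cells of the *first kind*.
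- If $\mu(k_n,k_{n+1})<1$, then $[k_n,k_{n+1})$ is a cell of the *second kind*.

Cells have bounded $\mu$-sums, so their $\beta$-sums tend to $0$ by (A2). We claim that there is $c>0$ such that every late cell $[i,j)$ meeting $V$ satisfies

$$d[i,j]\ge c\ \ \text{(first kind)},\qquad d[i,j]\ge c\min\{1,D_n\}\ \ \text{(second kind)}. \tag{3.11}$$

Let $[i',j)$ be the set of indices of the cell that are not long, so that $i'\in\{i,i+1\}$. On this set $\nu_k\ge\mu_k$. One of $h_{i'},\dots,h_j$ exceeds $3\epsilon$.

*Case 1: one of $h_{i'},\dots,h_j$ is at most $2\epsilon$.* By (3.7), $\sum_{i'\le k<j}\mu_kt_k\ge\epsilon/(2K)$ if the cell is late. The Cauchy–Schwarz inequality gives $d[i',j)\ge\epsilon^2/(20K^2)$.

*Case 2: all of them exceed $2\epsilon$.* Then $t_k\ge\tau$ on $[i',j]$. For a cell of the first kind, this gives $d[i,j]\ge\tau^2$. For a cell of the second kind, either $h_i>\epsilon$ or $h_{i+1}-h_i>\epsilon$. By (3.10) or (3.7), respectively,

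$$t_i\ge\tau':=\min\{\tau,\ \epsilon/(2K\sup_k\mu_k)\}.$$

Hence $d[i,j]\ge\tau'^2D_n$. This proves (3.11).

Now fix $\eta>0$. Late cells have $\beta$-sum at most $\eta$. If a cell of the second kind has $b_n>\eta D_n$, then $b_n\le(1+1/\eta)\hat b_n$. Every other late cell meeting $V$ has $\beta[i,j)\le(\eta/c)\,d[i,j]$, by (3.11).

Sum these bounds over the cells that meet a late interval $J$. Their closed intervals $[i,j]$ cover each index at most twice, and their union has $\beta$-sum at most $\beta(J)+1$. By (3.8) and (A4),

$$\beta(V\cap J)\le(2\eta K/c+\eta)\,(2+\beta(J))$$

for late $J$. Since $c$ and $K$ do not depend on $\eta$, the lemma follows. □

**Theorem 3.1.** *Let* (1.1) *be consistent, and let $\beta_k\in(0,1)$ and $\mu_k\ge0$ satisfy* (A1)–(A4)*. Then Algorithm 1 converges strongly to $P_\Gamma0$.*

*Proof.* Fix $\epsilon>0$ and put $\delta_k=2\beta_k(h_{k+1})_+$. Since $\{h_k\}$ is bounded, Lemma 3.6 gives $\delta(I)\le7\epsilon(1+\beta(I))$ for late $I$. Apply Lemma 2.2 to (3.6), using (A3). It follows that $\limsup s_k\le K''\epsilon$, where $K''$ depends only on $K_0$ and $\theta$. Let $\epsilon\to0$. □

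**Remark 3.1.**

(1) Conditions (A2) and (A4) both hold if

$$\beta_k=o(\nu_k+\nu_{k+1}). \tag{3.12}$$

Indeed, then $\beta(I)\le o(1)(4+2\nu(I))$ with $\nu_k\le4\mu_k$, and $b_n=o(D_n)$. Condition (A3) is automatic if $\mu_k\le4$. Thus (1.3) implies (A1)–(A4).

(2) With the stopping rule of [7], a run either ends at a solution or coincides with (3.5). So Theorem 3.1 contains [7, Theorem 3.1].

(3) The proof uses only weak lower semicontinuity of $g$ and Lemma 3.4, with any constant in its second inequality. It therefore covers one set $C$ and any finite number of operators, with the stepsize suggested in [7, Remark 3.2].

## 4. NECESSITY OF THE CONTROL CONDITIONS

Call $(\{\beta_k\},\{\mu_k\})$ *admissible* if Algorithm 1 converges strongly to $P_\Gamma0$ for every consistent problem and every starting point. Throughout this section we assume admissibility.

The argument is of gliding hump type. If a condition fails, we modify a problem infinitely many times. Each modification preserves the iterates produced so far and causes one more large deviation. The difficulty is that all steps must come from the projections onto one fixed pair of convex sets.

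We take $H_2=H_1\times\mathbb R$, $A\mathbf x=B\mathbf x=(\mathbf x,0)$ and $Q=\tilde Q=\operatorname{epi}\phi$. Here $\phi$ is convex, $\frac12$-Lipschitz and nonpositive somewhere. Write $T_\phi$ for the resulting operator $T$.

**Lemma 4.7.** *Let $\phi(\mathbf x)>0$.*

1. *$T_\phi\mathbf x$ is the projection of $\mathbf x$ onto $\{\ell\le0\}$, where $\ell$ is an affine function supporting $\phi$ and $\ell(\mathbf x)>0$. If $\phi$ is a maximum of finitely many affine functions, then $\ell$ is a convex combination of them.*
2. *Let $\phi=\max\{\phi_1,\phi_2\}$, where $\phi_1,\phi_2$ are convex with Lipschitz constants $L\le\frac12$ and $\frac12$. If $\phi_2(\mathbf x)\le(1-L)\phi_1(\mathbf x)$, then $T_\phi\mathbf x=T_{\phi_1}\mathbf x$.*
3. *$T_\phi\mathbf x$ is jointly continuous at $(\phi,\mathbf x)$, for uniform convergence of $\phi$ on bounded sets.*

*Proof.* (1) We have $P_Q(\mathbf x,0)=(\mathbf y,s)$, where $s=\phi(\mathbf y)>0$ and $\mathbf x-\mathbf y=s\mathbf u$ with $\mathbf u\in\partial\phi(\mathbf y)$. Here $\mathbf u\ne0$, since $\inf\phi\le0$. Put $\ell=s+\langle\mathbf u,\cdot-\mathbf y\rangle$. Then $\ell(\mathbf x)=s(1+\|\mathbf u\|^2)$ and $T_\phi\mathbf x=\mathbf x-\ell(\mathbf x)\mathbf u/\|\mathbf u\|^2$.

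(2) Let $(\mathbf y,s)$ be the projection of $(\mathbf x,0)$ onto $\operatorname{epi}\phi_1$. Then $\|\mathbf x-\mathbf y\|\le Ls$ and $\phi_1(\mathbf x)\le(1+L^2)s$. Hence $\phi_2(\mathbf y)\le(1-L)(1+L^2)s+Ls/2\le s$. So this point is also the projection onto $\operatorname{epi}\phi$.

(3) The point $\mathbf y$ in (1) minimizes the strongly convex function $\|\cdot-\mathbf x\|^2+\phi_+^2$, and $\|\mathbf y-\mathbf x\|\le\phi(\mathbf x)$. So $\mathbf y$, $s$ and $\mathbf u$ depend continuously on $(\phi,\mathbf x)$. □

We now describe the problems to be used. Let $X$ have an orthonormal basis $v,m_1,m_2,\dots$. Let $Y=\ell^2(\mathbb R^2)$, with elements $w=(w_k',w_k'')_{k\ge1}$, and let $H_1=X\times Y$. Put

$$\Pi_k=\prod_{l<k}(1-\beta_l),\qquad \zeta_k=2^{-k}\min_{l\ne k}|\Pi_l-\Pi_k|>0,$$

$$C=\{(x,w):w_k'\ge2^{-k}\Pi_k\text{ for all }k\},\qquad \psi_k(w)=w_k''-2w_k'+2^{-k}\Pi_k+\zeta_k.$$

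A *model* consists of weights $\kappa_k\in(0,\frac15]$ and a family of affine functions on $X$, called *cuts*. The cuts have slopes at most $\frac12$ and include

$$\ell_0(x)=\tfrac15(1-\langle v,x\rangle).$$

Their supremum $\chi$ must be nonpositive somewhere. A model is *finite* if it has finitely many cuts. The problem associated with a model is given by

$$\phi(x,w)=\max\Big\{\chi(x),\ \sup_k\kappa_k\psi_k(w)\Big\}.$$

It is consistent, because $w=(2^{-k}\Pi_k,0)_k$ satisfies all constraints on $w$.

We start at $x=0$, $w=(2^{-k},2^{-k})_k$. The iterates are denoted by $\mathbf x_k$, and from now on $x_k$ is their $X$-component. As $\Gamma$ is a product, admissibility implies that $x_k$ tends to the minimum-norm point of $\{\chi\le0\}$.

The $Y$-component serves as a clock.

**Lemma 4.8.** *In every model, $\psi_k(\mathbf x_k)=\zeta_k$ and $\psi_l(\mathbf x_k)\le0$ for $l\ne k$. In particular, $\phi(\mathbf x_k)>0$ and $\nabla g(\mathbf x_k)\ne0$.*

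*Proof.* We show by induction that at time $k$

$$w_l'=w_l''=2^{-l}\Pi_k\quad(l\ge k),\qquad w_l'\ge2^{-l}\Pi_l,\ \ w_l''\le2^{-l}\Pi_k\quad(l<k).$$

These relations imply the assertions at time $k$. By Lemma 4.7(2), step $k$ is then determined by $\max\{\chi,\kappa_k\psi_k\}$. In $Y$, the relaxed step therefore affects only the $k$-th pair, and it does not increase $w_k''$. Multiplying by $1-\beta_k$ and projecting onto $C$ gives the relations at time $k+1$. □

An *extension after time $N$* keeps $\kappa_k$ for $k<N$ and adds cuts $\ell$ with $\ell(x_k)\le\frac12\phi(\mathbf x_k)$ for all $k<N$. We shall use the following facts.

- **(E1)** An extension leaves $\mathbf x_1,\dots,\mathbf x_N$ unchanged, by Lemma 4.7(2). Every affine function satisfies the required inequalities after multiplication by a small positive constant.
- **(E2)** Each $\mathbf x_k$ depends continuously on finitely many cuts, by Lemmas 4.7(3) and 4.8. In particular, we may subtract a small positive constant from finitely many added cuts. This preserves the extension property and any given strict inequality for an iterate. We call this *loosening*.
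- **(E3)** Suppose that the $(s+1)$-st model extends the $s$-th after time $N_s$, where $N_s\uparrow\infty$. Suppose also that each model has $\chi\le0$ at a point of norm at most $2$. By weak compactness, all the cuts together, with the limiting weights, form a model. For every $s$, it extends the $s$-th model after time $N_s$.

**Lemma 4.9.** *Conditions* (A1) *and* (A2) *hold, and $\{\mu_k\}$ is bounded.*

*Proof.* Take $\chi=\ell_0$. If we start with $x_1=m_1$ instead of $0$, then $\langle x_k,m_1\rangle=\Pi_k$ must tend to $0$. This gives (A1). Moreover, $x_k\to v$, and $\|T\mathbf x_k-\mathbf x_k\|\to0$ by Lemma 3.4. From (3.5),

$$\beta_k\langle v,x_k\rangle\le\langle v,x_k-x_{k+1}\rangle+\omega_k\|T\mathbf x_k-\mathbf x_k\|.$$

Summing over an interval gives (A2).

Suppose that $\{\mu_k\}$ is unbounded. Consider a time $N$ and a finite model whose cuts are positive multiples of functions $p-\langle v,x\rangle$ with $1\le p<2$. Let $p$ be the largest level that occurs, and choose $p'\in(p,2)$.

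For $c$ in some range $[0,\bar c]$ with $\bar c>0$, adding $c(p'-\langle v,x\rangle)$ is an extension after time $N$. The limit of $\langle v,x_k\rangle$ is $p$ for $c=0$ and $p'$ for $c=\bar c$. Let $t$ be either $(p'-p)/4$ or $3(p'-p)/4$. For every large $M$, the intermediate value theorem gives $c>0$ with $\langle v,x_M\rangle=p'-t$. After decreasing $\kappa_M$, only the new cut acts at time $M$, and

$$\langle v,x_{M+1}\rangle=(1-\beta_M)(p'-t+\omega_Mt).$$

The ratio of the two possible values tends to $3$ as $\omega_M\to\infty$. So, for a suitable $M$, one of them lies outside $[0.9,2.1]$.

Repeating this and using (E3), we get a model in which $\langle v,x_k\rangle\notin[0.9,2.1]$ infinitely often. But its limit must lie in $[1,2]$, a contradiction. □

Put $\bar\omega=\max\{2,\sup_k\omega_k\}$. The next lemma places an iterate near a chosen point at a chosen time.

**Lemma 4.10.** *Consider a finite model, a time $N$, a point $q$ with $\|q\|\le2$, and numbers $0<r\le\eta\le1/(100\bar\omega)$. Assume that $\chi<0$ on the closed ball of radius $8\bar\omega\eta$ about $q$. Put $\hat q=q/\|q\|$ and $\sigma(x)=\langle\hat q,q-x\rangle$.*

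*For every sufficiently large long index $M$, there is an extension after time $N$ with $\|x_{M+1}-q\|\le r$. Its new cuts are $c_1(\sigma-4\eta)$ and $c_2(\sigma-\eta)$, where $0<c_1,c_2\le\frac1{10}$.*

*Proof.* Note that $\|q\|>1$, since $\ell_0(q)<0$. Add the first cut with a small $c_1$. Then $x_k\to q-4\eta\hat q$. Choose a large $N'\ge N$ such that $\|x_{N'}-q+4\eta\hat q\|\le r/2$ and $\zeta_k\le c_1\eta$ for $k\ge N'$. Then choose $\bar c\in(0,\frac1{10}]$ such that adding $c(\sigma-\eta)$ is an extension after time $N'$ for all $c\in[0,\bar c]$.

Write $\sigma_k=\sigma(x_k)$. We claim that, for all these $c$ and all $k\ge N'$,

$$-6\bar\omega\eta\le\sigma_k\le6\eta,\qquad \|x_k-\langle x_k,\hat q\rangle\hat q\|\le r/2. \tag{4.13}$$

Suppose that (4.13) holds up to time $k$. The old cuts are negative at $x_k$. By Lemma 4.7, the step uses a function $\alpha_1(\sigma-p)+\alpha_2\psi_k$ with $\alpha_1,\alpha_2\ge0$ and $p\in[\eta,4\eta]$. The $X$-component of $T\mathbf x_k-\mathbf x_k$ is therefore $t\hat q$, where

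$$t=\alpha_1\frac{\alpha_1(\sigma_k-p)+\alpha_2\zeta_k}{\alpha_1^2+5\alpha_2^2}\ge0.$$

If $\sigma_k\le\eta$, then $t=0$ by Lemma 4.7(2). Otherwise $t\le\sigma_k-\eta+\zeta_k\le6\eta$. If $\sigma_k\ge5\eta$, then Lemma 4.7(2) removes the clock term, and $t\ge\eta$. The factor $1-\beta_k$ then raises $\sigma$ by an amount in $[\beta_k/2,3\beta_k]$.

These facts give the lower bound and the norm bound in (4.13) at time $k+1$. They also show that $(\sigma_k-5\eta)_+$ satisfies an inequality of the form (2.4), starting from $0$. Lemma 2.3 gives the upper bound, provided $N'$ was chosen large enough.

Now $\sigma_k\to4\eta$ for $c=0$, and $\sigma_k\to\eta$ for $c=\bar c$. For each large long index $M$, there is therefore $c_2\in(0,\bar c]$ with

$$\sigma_M=\frac{\eta\,\omega_M}{\omega_M-1}\in\Big[\frac{\eta\bar\omega}{\bar\omega-1},\,3\eta\Big].$$

Decrease $\kappa_M$ so that only the second new cut acts at time $M$. The relaxed step brings $\sigma$ to $0$. Hence $\|x_{M+1}-q\|\le r/2+3\beta_M\le r$. □

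The clock also lets us shorten individual steps. Fix a finite model and a list $\ell_1,\dots,\ell_p$ of nonconstant affine functions on $X$. Assume that $\chi$ and all the $\ell_i$ are nonpositive at a common point. A *planned path* starts at an iterate $x_N$ and consists of finitely many steps

$$x\longmapsto(1-\beta_k)\big(x+\omega_k'(P_{\{\ell\le0\}}x-x)\big),\qquad k=N,N+1,\dots,$$

each of one of two types.

- **(S1)** $\chi(x)\le0$, the function $\ell$ is the first member of the list with the largest value at $x$, and $\omega_k'$ is any number in $[0,\omega_k]$.
- **(S2)** $\ell$ is a cut with $\ell(x)>0$, all other cuts are at most $\ell(x)/2$ at $x$, and $\omega_k'=\omega_k$.

**Lemma 4.11.** *Every planned path is followed by the iterates of some extension after time $N$ whose new cuts are positive multiples of $\ell_1,\dots,\ell_p$.*

*Proof.* Multiply $\ell_i$ by $(1-\epsilon)^i$ with a small $\epsilon>0$. In each step (S1) with $\ell(x)>0$, the selected function is then strictly the largest. Add the cuts $c\ell_i$ with a small $c>0$. We choose the weights successively.

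In a step (S2), take $\kappa_k$ small and use Lemma 4.7(2). In a step (S1) with $\ell(x)\le0$, only the clock acts, as required.

In a step (S1) with $\ell(x)>0$, let $\kappa_k\zeta_k$ range over $[c\ell(x)/2,\ 2c\ell(x)]$. The function $\max\{c\ell,\kappa_k\psi_k\}$ has Lipschitz constant $O(c)$. For small $c$, it determines the step by Lemma 4.7(2). So the $X$-component of $T\mathbf x_k-\mathbf x_k$ is a multiple of $P_{\{\ell\le0\}}x-x$. The multiplier is continuous in $\kappa_k$, equals $1$ at the left end of the range, and equals $0$ at the right end. Thus every $\omega_k'\in[0,\omega_k]$ can be realized.

Since the path is finite, one value of $c$ serves for all steps. □

In the next two proofs, $X_s=\operatorname{span}\{v,m_1,\dots,m_{s-1}\}$. The symbol $o(1)$ denotes quantities that tend to $0$ uniformly as the interval $J$ moves to infinity, the constants chosen before $J$ being fixed.

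**Lemma 4.12.** *Condition* (A3) *holds.*

*Proof.* Suppose not. Call $k$ *excessive* if $\mu_k>4$. Let $\iota(J)$ be the largest number of excessive indices $j_1<j_2<\cdots$ in $J$ with $\beta[j_l,j_{l+1})\ge1$ for all $l$.

*Step 1: choice of intervals.* We show that for all $\gamma,\Lambda>0$ there is $S$ such that arbitrarily late intervals $J$ satisfy

$$\beta(J)\le S,\qquad e(J)-\beta(J)+\gamma\,\iota(J)\ge\Lambda. \tag{4.14}$$

If $e(J)$ is unbounded on the intervals with $\beta(J)\le2$, take $S=2$. Otherwise let $K>0$ bound it there. A greedy covering of the excessive indices gives $e(J)\le K\iota(J)$ for every $J$.

For each $S>2$, there are arbitrarily late $J$ with $\beta(J)\le S$ and $e(J)\ge S-2$. If not, cutting a late interval $I$ into pieces would give $e(I)\le(S-2)\big(1+\beta(I)/(S-1)\big)$, which implies (A3). For these $J$, the expression in (4.14) is at least $\gamma(S-2)/K-2$. So a large $S$ works.

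By trimming $J$, we may assume that both its endpoints are excessive.

*Step 2: one modification.* Consider a time $N$ and a finite model whose cuts depend only on the coordinates in $X_s$. Assume that $\chi(q)<0$ for some $q\in X_s$ with $\|q\|<2$. Initially $\chi=\ell_0$ and $q=\frac32v$. We construct an extension with the same properties for $s+1$, in which $|\langle x_k,m_s\rangle|>1$ for some $k>N$.

Take $\eta$ as in Lemma 4.10, with $\|q\|+\eta<2$. Put

$$\alpha=\frac{\eta}{2\bar\omega},\quad \gamma=\log\frac{1+2\alpha^2}{1+\alpha^2},\quad \xi_0=\frac{\alpha\eta}8,\quad \Lambda=5+2\log\bar\omega-\log\xi_0.$$

Choose $S$ by Step 1, then a large constant $R\ge2/(\alpha^2\eta)$, and finally a late $J$ satisfying (4.14). Since $\Lambda>1+\log\bar\omega$, the interval $J$ contains at least two excessive indices.

Apply Lemma 4.10 with $M=\min J$ and $r=\eta/8$. Use the orthonormal coordinates $a=\sigma(x)+3\eta/4$ and $\xi=\langle x,m_s\rangle$. At time $M+1$ we have $a\in[5\eta/8,7\eta/8]$ and $\xi=0$. Take the list

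$$R(a-\eta),\qquad \frac{\pm\xi+\alpha a}{1+2\alpha^2},\qquad \pm\xi.$$

Call its members *holding*, *tilted* and *plain*, respectively. They and all existing cuts are nonpositive at $z=q+\frac34\eta\hat q$.

Put $a^-=\eta-1/R$. Call a non-excessive index $k$ *urgent* if $\beta[k,k^+)\le1/R$, where $k^+$ is the next excessive index. For $k\in J$ with $k>M$, and as long as $|\xi|\le1$, plan the following steps (S1).

- If $k$ is excessive, take $\omega_k'=\omega_k$.
- Otherwise, if $a\ge\eta+2/R$, or if $k$ is urgent and $a>a^-$, take the largest $\omega_k'\le\omega_k$ for which the relaxed step keeps $a\ge a^-$.
- In all other cases, take $\omega_k'=0$.

*Step 3: the path is well defined.* We show inductively that

$$-\eta\le a\le\eta+3/R\ \text{ at all times},\qquad a\le\eta\ \text{ at excessive times}. \tag{4.15}$$

The component of $x$ orthogonal to $\hat q$ and $m_s$ only shrinks. So (4.15) makes all existing cuts negative, as (S1) requires. The factor $1-\beta_k$ raises $a$ by an amount in $[\beta_k/2,3\beta_k]$.

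Put $t=(|\xi|+\alpha a)/(1+\alpha^2)$. A tilted step lowers $a$ by $\omega_k'\alpha t$ and replaces $|\xi|$ by $\big||\xi|-\omega_k't\big|$. If $a\le\eta$, the selected function is tilted when $a\ge2\alpha|\xi|$ and plain otherwise. Since $t\le2$, a tilted step at an excessive time leaves $a\ge-\eta$. This gives the lower bound in (4.15).

If $a\ge\eta/2$, the selected function is holding or tilted, and its value is at least $\alpha\eta/4$. The step then lowers $a$ by at least a fixed positive multiple of $\omega_k'$. Hence $(a-\eta-2/R)_+$ satisfies an inequality (2.4) between excessive times. Lemma 2.3 gives $a\le\eta+3/R$.

Similarly, $u=(a-a^-)_+$ satisfies an inequality (2.4) at urgent times. An excessive step with $a\in[\eta/2,\eta]$ lowers $a$ by at least $\alpha^2\eta/2\ge1/R$. So $u=o(1)$ just after every excessive time, including $M$.

Before the next excessive time there are two possibilities. Either all intervening indices are urgent, or the urgent ones have $\beta$-sum at least $1/R-o(1)$. In the latter case their $\mu$-sum tends to infinity, by (A2). In both cases Lemma 2.3 gives $u=o(1)$ at the next excessive time. This proves (4.15).

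*Step 4: growth.* Suppose that $|\xi|\le1$ along the whole path.

When $a\ge\eta+2/R$, the holding function is selected. Thus a non-excessive relaxed step can change $\xi$ only at an urgent time. It changes $\xi$ by at most $1/\alpha$ times the decrease of $a$. In one run of urgent indices, these decreases total at most $7/R$.

A run containing such a step is followed by an excessive step that lowers $a$ by at least $\alpha^2\eta/2$. The total increase of $a$ is at most $3S$. So there are at most $2(3S+1)/(\alpha^2\eta)$ such runs. The non-excessive relaxed steps therefore change $\xi$ by $O(1/R)$ in total, with a constant independent of $J$.

At an excessive time, a plain step multiplies $|\xi|$ by $\exp(e_k)$. For a tilted step we have $t\ge\exp(\gamma)|\xi|$, and the new value of $|\xi|$ is

$$\omega_kt-|\xi|\ge(\omega_k-1)t\ge\exp(e_k+\gamma)|\xi|.$$

At the first excessive time after $M$ we have $a\ge\eta/2$, so the next point has $|\xi|\ge\xi_0$. From then on, $|\xi|\ge\xi_0\exp(-2S)-O(1/R)$. If $R$ is large, the non-excessive relaxed steps after that time lower $\log|\xi|$ by at most $1$ in total.

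Let $j_1<j_2<\cdots$ be the indices counted by $\iota(J)$. Each interval $(j_l,j_{l+1}]$ contains an excessive tilted step. Otherwise the factors $1-\beta_k$ would raise $a$ to at least $a^-$ by time $j_{l+1}$, and that step would be tilted after all. At the end of the path we therefore have

$$\log|\xi|\ge\log\xi_0+e(J)-2\log\bar\omega-\beta(J)+\gamma(\iota(J)-2)-1-o(1)>0.$$

This is a contradiction. So the path reaches $|\xi|>1$.

Realize the path by Lemma 4.11 and loosen all cuts added in this modification. Then $\chi(z)<0$ and $\|z\|<2$, so $z$ can serve as the next $q$. Repeating the construction and using (E3), we get a model with $|\langle x_{N_s},m_s\rangle|>1$ for all $s$, where $N_s\uparrow\infty$. Since $m_s\rightharpoonup0$, its iterates do not converge strongly. This contradicts admissibility. □

**Lemma 4.13.** *Condition* (A4) *holds.*

*Proof.* Suppose not. Then there are $\delta\in(0,1]$ and arbitrarily late intervals $I$ with $\hat b(I)\ge\delta(1+b(I))$.

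*Step 1: choice of intervals.* Call $n$ *bad* if $D_n\le2b_n/\delta$. For other $n$ we have $\hat b_n\le\delta b_n/2$. So the bad $n\in I$ have $b$-sum at least $\frac\delta2(1+b(I))$. By (A2), $b_n\le o(1)(1+2\bar\omega+D_n)$. Hence $b_n,D_n\to0$ along the bad indices.

Group the $n\in I$ by the integer part of $\sum_{l\in I,\,l<n}b_l$. In some group the bad indices have $b$-sum at least $\delta/2$. Those of one parity have $b$-sum at least $\delta/4$. Their intervals $[k_n,k_{n+1}]$ are disjoint and lie in an interval of $\beta$-sum at most $2$.

Let $b^*$ be the largest of these $b_n$. By Lemma 4.12, only $O(1/\sqrt{b^*})$ of the intervals have $\omega_{k_{n+1}}>2+\sqrt{b^*}$. Discard them, at a cost $O(\sqrt{b^*})$. Discard also the first remaining interval, and call its left endpoint $M$.

We obtain arbitrarily late intervals $J=(M,M']$ with $M$ long and $\beta(J)\le2$. Each contains disjoint *marked* intervals $[i,j]$. With $b=\beta[i,j)$, they satisfy

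$$\sum b\ge\frac\delta5,\quad b=o(1),\quad \nu[i,j]\le\frac{2b}\delta,\quad \omega_i\ge2-o(1),\quad \omega_j=2+o(1),\quad \omega(i,j)=o(1). \tag{4.16}$$

*Step 2: one modification.* Put $\rho=\delta/1000$. Consider a time $N$ and a finite model whose cuts depend only on the coordinates in $X_s$. Assume that all cuts other than $\ell_0$ are negative at $z_s=v+\sum_{l<s}2^{-l}\rho\,m_l$. Initially $\chi=\ell_0$. We construct an extension with the same properties for $s+1$, in which $|\langle x_k,m_s\rangle|>\rho/2$ for some $k>N$.

Write $m=m_s$, $\epsilon=2^{-s}\rho$ and $z=z_{s+1}$. Put

$$\hat n=\frac{\sqrt{24}\,m-v}5,\qquad E(x)=\langle\hat n,z-x\rangle,\qquad \gamma=-E(0)\in[0.19,\,0.2].$$

Add the cut $-E/2$. This is an extension, because $-E/2\le\ell_0/2$ on $X_s$.

For a small $\tau\in(0,\epsilon/10]$, put

$$h=\tau v-\sqrt{1-\tau^2}\,m,\qquad q=z-\langle z,h\rangle h,\qquad \Sigma=\{q+\xi h:0\le\xi\le\rho\}.$$

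Then $-\langle z,h\rangle\in[\epsilon/2,\epsilon]$ and $-\langle\hat n,h\rangle\in[0.9,1]$. On $\Sigma$ we have $\ell_0<0$ and $0.45\epsilon\le E\le2\rho$. The other old cuts are negative there if $\tau$ is small.

Choose $\eta\le\min\{\rho,1/(100\bar\omega)\}$ such that, on the closed $8\bar\omega\eta$-neighbourhood of $\Sigma$, all cuts are negative and $\epsilon/4\le E\le3\rho$. Take a late $J$ from Step 1, and apply Lemma 4.10 with $r=\eta/2$.

Let $f_1,\dots,f_s$ be an orthonormal basis of $F=X_{s+1}\cap h^\perp$. Note that $q\in F$. Put

$$\xi=\langle x,h\rangle,\quad \Phi=\|P_Fx-q\|,\quad W=\max_l|\langle f_l,x-q\rangle|,\quad \vartheta=\frac{\eta}{2\sqrt s}.$$

Take the list consisting of the functions $\pm\langle f_l,x-q\rangle$, followed by $\vartheta E$. They all vanish at $z$, where the existing cuts are nonpositive.

Starting at time $M+1$, apply the following rules until $\xi>\rho$ or $J$ is exhausted.

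1. If $W\ge\vartheta E$, make a step (S1) with $\omega_k'=\min\{\omega_k,1\}$.
2. Otherwise, if $k=i$ begins a marked interval $[i,j]$, make the excursion described in Step 3, and resume at time $j+1$.
3. Otherwise, make a step (S1) with $\omega_k'=0$.

We shall see that $\Phi<\eta$ and $\xi\ge-\eta$ whenever a rule is to be applied. Then $x$ is within $2\eta$ of $\Sigma$, and $|\sigma|\le\Phi<\eta$. So all existing cuts are negative at $x$.

*Step 3: an excursion.* We write $x_k$ for the points of the planned path. At time $i$, make a step (S1) with $\vartheta E$. At times $i+1,\dots,j$, make steps (S2) with $-E/2$.

Put $G_l=\prod_{k=l}^j(1-\omega_k')$, and let $\omega_i'$ be the largest number in $[0,\omega_i]$ with $G_i\le1$. By (4.16), $\omega_i'=2+o(1)$, and $G_l=-1+o(1)$ for $i<l\le j$. Each factor $|1-\omega_k|$ with $k\in[i,j]$ is at least $1-\nu_k/2$. Therefore

$$0\le1-G_i\le\nu[i,j]/2\le b/\delta.$$

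These steps obey

$$E(x_{l+1})=(1-\beta_l)(1-\omega_l')E(x_l)-\gamma\beta_l. \tag{4.17}$$

Hence $x_l=x_i+2E(x_i)\hat n+o(1)$ for $i<l\le j$. At these points the cut $-E/2$ has the value $E(x_i)/2+o(1)$. Every other cut is negative at $x_i$ and has slope at most $\frac1{10}$ in the direction $\hat n$. Its value at $x_l$ is thus at most $E(x_i)/5+o(1)$. Since $E(x_i)\ge\epsilon/4$, the requirements of (S2) hold.

Solving (4.17) gives $x_{j+1}=(\Pi_{j+1}/\Pi_i)x_i-\Delta\hat n$, where

$$\Delta=\gamma\sum_{l=i}^{j-1}\beta_l\frac{\Pi_{j+1}}{\Pi_{l+1}}(1-G_{l+1})-\frac{\Pi_{j+1}}{\Pi_i}(1-G_i)E(x_i).$$

The first term is $(2\gamma+o(1))b$, and the subtracted term lies in $[0,\,0.003b]$. So $b/3\le\Delta\le b$, and

$$\xi(x_{j+1})\ge\frac{\Pi_{j+1}}{\Pi_i}\xi(x_i)+0.3b,\qquad \|x_{j+1}-x_i\|\le4\beta[i,j]. \tag{4.18}$$

*Step 4: growth.* Rules 1 and 3 multiply $\xi$ by $1-\beta_k$. With (4.18), this shows that $\xi\ge-\eta$ persists.

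The relaxed step in rule 1 lowers $\Phi^2$ by at least $\omega_k'W^2$. As $\Phi<\frac12$, it lowers $\Phi$ by at least $\omega_k'(\vartheta\epsilon/4)^2$. Rule 1 applies whenever $\Phi>\eta/2$, because then $W>\vartheta\ge\vartheta E$. So $(\Phi-\eta/2)_+$ satisfies an inequality (2.4) outside excursions. It is $0$ at the start, and it is $o(1)$ after each excursion by (4.18). Lemma 2.3 shows inductively that $\Phi<\eta$.

Counting each excursion as one move, the total increase of $\Phi$ is at most $4\beta(J)\le8$. A marked interval is missed only if rule 1 applies at its left endpoint, and then $\Phi$ is lowered by at least $(\vartheta\epsilon/4)^2$. The number of missed intervals is therefore bounded independently of $J$. The others have $\sum b\ge\delta/6$.

Since $\prod_{k\in J}(1-\beta_k)>\frac18$, a path that ran through all of $J$ would end with $\xi\ge-\eta+\delta/160>\rho$. So the path reaches $\xi>\rho$. At that point $|\langle x,m\rangle|>\rho-3\tau>\rho/2$.

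Realize the path by Lemma 4.11 and loosen all cuts added in this modification. All cuts other than $\ell_0$ are then negative at $z_{s+1}$. Repeating the construction and using (E3) contradicts admissibility, as in Lemma 4.12. □

**Theorem 4.2.** *For sequences $\{\beta_k\}\subset(0,1)$ and $\{\mu_k\}\subset[0,\infty)$, the following are equivalent.*

1. *Algorithm 1 converges strongly to $P_\Gamma0$ for every consistent problem* (1.1) *in real Hilbert spaces and every starting point in $C$.*
2. *The same holds for consistent problems in separable spaces with $A=B$ an isometry and $Q=\tilde Q$, and for runs along which $\nabla g$ never vanishes.*
3. *Conditions* (A1)–(A4) *hold.*

*Proof.* Clearly (1) implies (2). Theorem 3.1 shows that (3) implies (1). By Lemma 4.8, this section used admissibility only for runs of the kind described in (2). Hence Lemmas 4.9, 4.12 and 4.13 show that (2) implies (3). □

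**Remark 4.2.** By statement (2), the conditions are also necessary if one keeps the stopping rule of [7] and asks only that nonterminating runs converge strongly to $P_\Gamma0$.

## 5. EXAMPLES

**Example 5.1** (*Every second parameter above 4*)**.** Let $\beta_k=1/(k+1)$. Let $\mu_k=2$ for odd $k$ and $\mu_k=4+c/k$ for even $k$, where $c\ge0$. Then (A1) and (3.12) hold, and $e(I)=\frac c4\beta(I)+O(1)$ uniformly in $I$. The pair is admissible if and only if $c<4$. For $c>0$ the excess $\sum(\mu_k-4)_+$ is infinite. At $c=4$ the pair is not admissible, although the products $\prod_{k\in I}(1-\beta_k)\exp(e_k)$ are uniformly bounded.

**Example 5.2** (*Rare large parameters*)**.** Let $\beta_k=1/(k+1)$ and let $p\ge2$ be an integer. Put $\mu_k=\bar\mu>4$ when $k$ is a power of $p$, and $\mu_k=2$ otherwise. Again (A1) and (3.12) hold, and

$$e(I)=\frac{\log(\bar\mu/2-1)}{\log p}\,\beta(I)+O(1).$$

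The pair is admissible if and only if $\bar\mu<2p+2$. So $\limsup\mu_k$ can be arbitrarily large, although by Lemma 4.9 it must be finite.

**Example 5.3** (*Approaching the endpoints*)**.** Let $\beta_k=(k+1)^{-p}$ with $0<p\le1$, and let $r>0$. Each of the choices $\mu_k=k^{-r}$ and $\mu_k=4-k^{-r}$ is admissible if and only if $r<p$. Sufficiency follows from (3.12). For $r\ge p$, the first choice violates (A2) and the second violates (A4).

**Example 5.4** (*Order matters*)**.** Let $\beta_k=1/(k+1)$. The periodic sequence $\mu=(4,2,4,2,\dots)$ is admissible by (3.12). Its rearrangement $(4,4,2,2,\dots)$ is not. There $D_n=0$ for every second $n$, and these $n$ carry asymptotically a quarter of the anchoring weight. So (A4) fails.

## CONCLUSION

For prescribed sequences $\beta_k\in(0,1)$ and $\mu_k\ge0$, conditions (A1)–(A4) describe exactly when the self-adaptive CQ-type algorithm converges strongly to the minimum-norm solution of every consistent two-operator split feasibility problem. This extends [7, Theorem 3.1], and its one-operator case [13, Theorem 3.1], to the largest possible class of such sequences. It also replaces the bound $\mu_k<4$ by the sharp condition (A3). The necessity proof uses infinite-dimensional spaces. We do not claim that the conditions are necessary in a fixed finite dimension, and we do not treat the half-space variant [7, Algorithm 2].
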